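# Level-independent Convergence Estimates for the Element-by-Element Variable-step Multilevel Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The element-by-element variable-step method of Axelsson and Larin combines the hierarchical basis preconditioner, inner iterations for its blocks, and an outer generalized conjugate gradient iteration. Its known convergence estimates deteriorate with the number of levels. We prove an estimate free of this number for the untruncated, energy-minimizing form of the method. It holds for linear elements on uniformly refined plane triangulations and for inner solves with any relative energy error $\varepsilon<1$. The coefficients are constant on each coarse triangle, with bounded anisotropy and arbitrary jumps.

If the iteration starts from the solution on the previous level, the relative error after $k$ steps is $O(k^{-1/4})$ for fixed $\varepsilon$ and $O(k^{-1/2})$ for exact inner solves, uniformly in the number of levels and in the jumps. For an arbitrary start, the norm of the initial error is replaced by the sum of the norms of its Galerkin increments. Consequently, one coarse-to-fine sweep is a uniform contraction whose cost, apart from the coarse-grid solves, is linear. The exponent in the main estimate cannot be increased.

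**Keywords:** variable-step preconditioners, hierarchical basis, discontinuous coefficients, cascadic iteration.

## 1 Introduction

Large finite element computations call for solvers that need little storage, tolerate jumps of the coefficients, and do not slow down under mesh refinement. In two dimensions the hierarchical basis preconditioner of Yserentant [18] meets the first two requirements. Axelsson and Larin [1] gave it an element-by-element form, the EBE/GCG-VS method, in which inner iterations solve the diagonal blocks and the variable-step generalized conjugate gradient method of [2] is the outer iteration.

The third requirement is met only approximately. By the main result of [1] (Theorems 3 and 4 there), the rate of convergence depends on the inner accuracy and on the number $l$ of refinements. The resulting bound is $O(l^2)$ steps for a fixed error reduction. With exact inner solves it is $O(l)$ [18]. Finer analyses of variable preconditioning [9, 10, 13] also rest on the condition number, which here grows like $l^2$.

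Level-independent bounds have been obtained by changing the preconditioner. Recursive stabilization [3, 17] gives methods of optimal order, but returns repeatedly to the coarser levels. The BPX preconditioner is uniform for quasi-monotone coefficients [8], but not for arbitrary jumps [14]; see also [11]. Another remedy is to start each level from the result on the previous one, as was done with the hierarchical basis in [7]. The theory of such cascadic methods [5, 15] uses elliptic regularity, so its constants depend on the jumps.

In this paper the preconditioner of [1] is left unchanged, and the number of levels is removed from its convergence estimate. Let $\Delta_i e^{(0)}$ denote the difference between the Galerkin projections of the initial error on levels $i$ and $i-1$. Under the assumptions of Section 2, and for inner solves of relative energy error $\varepsilon<1$, we prove for the untruncated method that
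$$
\|e^{(k)}\|_A\le C\sqrt{t_k}\,\sum_{i=0}^{l}\|\Delta_i e^{(0)}\|_A,
\qquad
t_k=\frac{1+\varepsilon\sqrt k}{k\sqrt{1-\varepsilon^2}} .
\tag{1.1}
$$
The constant depends only on the smallest angle of the mesh and on the anisotropy ratio.

For an arbitrary initial error, (1.1) contains both of the orders $l^2$ and $l$ quoted above. When the iteration starts from the previous level, the sum has one term, and a fixed reduction takes $O(1)$ steps. To our knowledge this is the first bound for this preconditioner that is independent of both the levels and the jumps. Its decay in $k$ is algebraic, and this cannot be avoided under our assumptions.

The main new tool is Theorem 1. It states that nodal interpolation, which in general loses a factor $\sqrt l$ in the energy norm, is uniformly stable on Galerkin increments for arbitrary jumps.

Section 2 fixes the problem. Section 3 gives an estimate for the outer iteration that does not use a condition number. Section 4 contains the results on the hierarchical basis. The rate of convergence and the cost are derived in Section 5, and Section 6 gives a lower bound for a test problem.

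## 2 The problem formulation

Let $\Omega\subset\mathbb R^2$ be a Lipschitz polygon and $\Upsilon_0$ a conforming triangulation with all angles at least $\vartheta>0$. Let $\Gamma_D$ be a nonempty union of closed boundary edges of $\Upsilon_0$, and let $H^1_D$ consist of the functions in $H^1(\Omega)$ that vanish on $\Gamma_D$. We consider the form
$$
a(u,v)=\int_\Omega a\nabla u\cdot\nabla v,\qquad \|v\|_A^2=a(v,v).
$$
On each $T\in\Upsilon_0$ the coefficient is a constant symmetric matrix $a_T$ with
$$
\omega_T|\xi|^2\le a_T\xi\cdot\xi\le\alpha\,\omega_T|\xi|^2 .
\tag{2.1}
$$
The numbers $\omega_T>0$ are arbitrary. We write $H_T=\operatorname{diam}T$, $\|v\|_{A,E}$ for the energy norm over a set $E$, and $|v|_{m,E}$ for the unweighted $H^m$ seminorm.

The triangulation $\Upsilon_{i+1}$ is obtained by cutting each triangle of $\Upsilon_i$ into four congruent ones. Thus $\Upsilon_i$ has $n_i=4^in_0$ triangles. Let $V_i\subset H^1_D$ be the space of continuous piecewise linear functions on $\Upsilon_i$. Given a linear functional $f$ on $V_l$, the Galerkin solutions $u_i\in V_i$ satisfy
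$$
a(u_i,v)=f(v)\qquad\text{for all }v\in V_i .
\tag{2.2}
$$
The aim is to compute $u_l$.

Let $I_i$ be the nodal interpolation onto $V_i$ and $P_i$ the $a$-orthogonal projection onto $V_i$. Put $V_{-1}=\{0\}$ and $I_{-1}=P_{-1}=0$. The *Galerkin increments* of $v\in V_l$ are
$$
\Delta_iv=(P_i-P_{i-1})v,\qquad\text{so that}\qquad \|v\|_A^2=\sum_{i=0}^l\|\Delta_iv\|_A^2 .
$$

Unless stated otherwise, the constants denoted by $C$ or hidden in $\lesssim$ depend only on $\vartheta$ and $\alpha$.

## 3 The GCG-VS method

In this section $A$ and $D$ are any symmetric positive definite matrices with
$$
\|v\|_A^2\le\Lambda\|v\|_D^2\qquad\text{for all }v .
\tag{3.1}
$$
To solve $Ax=b$, choose $x^{(0)}$ and repeat the following for $k=0,1,\dots$

- Form the residual $r^{(k)}=b-Ax^{(k)}$.
- Compute by any procedure a vector $z^{(k)}$ such that
$$
\|z^{(k)}-D^{-1}r^{(k)}\|_D\le\varepsilon\,\|D^{-1}r^{(k)}\|_D,\qquad 0\le\varepsilon<1 .
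\tag{3.2}
$$
- Let $x^{(k+1)}$ minimize the $A$-norm of the error over $x^{(0)}+\operatorname{span}\{z^{(0)},\dots,z^{(k)}\}$.

The last step is carried out by $A$-orthogonalizing $z^{(k)}$ against all earlier directions. We write $e^{(k)}=x-x^{(k)}$.

**Remark 1.** This is the energy-minimizing form of the method, also called flexible conjugate gradients [13]. The recurrences printed in [1] use Euclidean products of residuals, but the estimates (3.1) of that paper are those of the energy-minimizing form.

The next lemma adapts two known arguments: the comparison with an arbitrary vector used for orthogonal greedy algorithms [4], and the use of orthogonal residuals in the complexity analysis of conjugate gradients [12].

**Lemma 1.** *With $t_k$ as in (1.1), for every $k\ge1$ and every vector $v$,*
$$
\|e^{(k)}\|_A\le\|e^{(0)}-v\|_A+\sqrt\Lambda\;t_k\,\|v\|_D .
\tag{3.3}
$$
*The same holds with $e^{(0)},e^{(k)}$ replaced by $e^{(n)},e^{(n+k)}$.*

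**Proof.** Put $\sigma_i=\|e^{(i)}\|_A$, $\beta=\|e^{(0)}-v\|_A$ and $\tau_i=\sigma_i-\beta$. We may assume $\tau_k>0$, and then $\tau_0\ge\dots\ge\tau_k>0$. Let $s_i=D^{-1}r^{(i)}$, so that $(s_i,w)_D=(e^{(i)},w)_A$ for all $w$. The minimization gives
$$
(s_i,z^{(j)})_D=0\quad(j<i),\qquad (e^{(i)},e^{(j)})_A=\sigma_i^2\quad(j\le i).
\tag{3.4}
$$
By (3.2), the sine of the $D$-angle between $s_i$ and $z^{(i)}$ is at most $\varepsilon$. Hence
$$
\sigma_i^2-\sigma_{i+1}^2\ge\frac{(s_i,z^{(i)})_D^2}{\|z^{(i)}\|_A^2}\ge\frac{\|s_i\|_D^2}{\Lambda'},
\qquad \Lambda'=\frac{\Lambda}{1-\varepsilon^2}.
\tag{3.5}
$$

For $i<k$ write $s_i/\|s_i\|_D=o_i+p_i$, where $p_i$ is the $D$-orthogonal projection onto $\operatorname{span}\{s_j:i<j<k\}$. The $o_i$ are mutually $D$-orthogonal and have norm at most one. Since $p_i$ is $D$-orthogonal to $z^{(i)}$, we have $\|o_i\|_D^2\ge1-\varepsilon^2$, and so $\|p_i\|_D\le\varepsilon$. By Bessel's inequality, the numbers $c_i=(s_i,v)_D/\|s_i\|_D$ satisfy
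$$
\Big(\sum_{i<k}c_i^2\Big)^{1/2}\le(1+\varepsilon\sqrt k)\,\|v\|_D .
\tag{3.6}
$$

Next, (3.4) gives $\sigma_i^2\le(s_i,v)_D+\sigma_i\beta$, that is, $c_i\|s_i\|_D\ge\sigma_i\tau_i$. Using (3.5) and $\sigma_i\ge\tau_i$, we obtain
$$
\frac1{c_i^2}\le\Lambda'\frac{\sigma_i^2-\sigma_{i+1}^2}{\sigma_i^2\tau_i^2}
\le2\Lambda'\frac{\tau_i-\tau_{i+1}}{\tau_i^3}
\le\Lambda'\Big(\frac1{\tau_{i+1}^2}-\frac1{\tau_i^2}\Big).
$$
Therefore
$$
k^2\le\sum_{i<k}c_i^2\,\sum_{i<k}c_i^{-2}\le(1+\varepsilon\sqrt k)^2\|v\|_D^2\,\frac{\Lambda'}{\tau_k^2},
$$
which is (3.3). Only (3.2), (3.4) and (3.5) were used, and these hold on every range of consecutive steps. ∎

## 4 The hierarchical basis function method

### 4.1 Preliminaries

Let $R_i=I_i-I_{i-1}$ and $W_i=R_iV_l$. Then $W_0=V_0$, and for $i\ge1$ the space $W_i$ is spanned by the nodal functions of the nodes added on level $i$.

We identify functions with their coefficient vectors in the hierarchical basis. Let $A$ be the stiffness matrix in this basis and $D$ its block-diagonal part, with one block for each level. Thus
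$$
\|v\|_D^2=\sum_{i=0}^l\|R_iv\|_A^2 .
$$

**Lemma 2** [18]. *For $v\in W_i$ and $w\in W_j$,*
$$
|a(v,w)|\lesssim2^{-|i-j|/2}\,\|v\|_A\|w\|_A .
\tag{4.1}
$$
*In particular, (3.1) holds with $\Lambda\lesssim1$.*

**Proof.** We recall the argument to show that the jumps do not enter. Let $i<j$, and let $K\in\Upsilon_i$ lie in $T\in\Upsilon_0$. Since $a\nabla v$ is constant on $K$, the integral of $a\nabla v\cdot\nabla w$ over $K$ equals the integral over $\partial K$ of $w$ times the normal component of $a\nabla v$.

The boundary $\partial K$ carries $3\cdot2^{j-i}$ nodes $x$ of $\Upsilon_j$, with spacing at most $2^{i-j}\operatorname{diam}K$. Moreover $\sum_x w(x)^2\lesssim|w|_{1,K}^2$, because $w$ vanishes at the nodes of $\Upsilon_{j-1}$. So the integral is at most $C\omega_T2^{(i-j)/2}|v|_{1,K}|w|_{1,K}$ in absolute value. Summation over $K$ gives (4.1). ∎

### 4.2 Stability of the interpolation on Galerkin increments

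**Theorem 1.** *Let $d\in V_n$ satisfy $a(d,v)=0$ for all $v\in V_{n-1}$. Then*
$$
\|I_id\|_A\le C\|d\|_A\qquad\text{for every }i,
\tag{4.2}
$$
*where $C$ depends only on $\vartheta$ and $\alpha$.*

The proof is a duality argument of Aubin–Nitsche type. No jump-independent regularity is available at the coarse vertices. In its place we use a radial stretching, a map familiar from the theory of quasiconformal mappings, to show that the energy of the dual solution cannot concentrate there.

**Proof.** For $i\ge n$ we have $I_id=d$. For $i<n$ we may regard $\Upsilon_i$ as the coarse triangulation, since it satisfies the assumptions of Section 2 with the same $\vartheta$ and $\alpha$. So let $i=0$. If $n\le3$, each coarse triangle contains boundedly many fine ones, and (4.2) holds triangle by triangle. Assume $n\ge4$, and put $h=2^{-n}$ and $z=I_0d$.

For each vertex $p$ of $\Upsilon_0$, including those on the boundary, let $\phi_p$ be its nodal function on $\Upsilon_0$. Set
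$$
\rho_p=1-\phi_p,\qquad \rho=\min_p\rho_p,\qquad B_p(r)=\{\rho_p\le r\},\qquad B(r)=\{\rho\le r\}.
$$
For $r\le1/2$ the sets $B_p(r)$ have disjoint interiors. If $p\in T$, then $T\cap B_p(r)$ is the triangle $T$ shrunk towards $p$ by the factor $r$.

*Step 1: the dual problems.* For $2\le j\le n$ let $X_j$ be the space of those $v\in H^1_D$ that are constant on each $B_p(2^{-j})$. We denote the constant by $v(p)$, which defines $I_0v\in V_0$. Note that $X_{j-1}\subset X_j$.

Let $v\in X_j$ and $p\in T$, and consider the trapezoids $Q_s=T\cap\{2^{-s-1}\le\rho_p\le2^{-s}\}$. On $Q_j$ we have $v=v(p)$. By the Poincaré inequality and scaling, the means of $v$ over $Q_s$ and $Q_{s+1}$ differ by at most $C|v|_{1,Q_s\cup Q_{s+1}}$. Its mean over $Q_0$ differs from its mean $\bar v_T$ over $T$ by at most $C|v|_{1,T}$. Summing and using the Cauchy–Schwarz inequality, we get $|v(p)-\bar v_T|\lesssim\sqrt j\,|v|_{1,T}$. Consequently
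$$
\|I_0v\|_A^2\lesssim j\,\|v\|_A^2\qquad(v\in X_j).
$$

Define $G_j\in X_j$ by
$$
a(G_j,v)=a(z,I_0v)\qquad\text{for all }v\in X_j .
\tag{4.3}
$$
Then
$$
\gamma_j:=\|G_j\|_A^2=\max_{0\ne v\in X_j}\frac{a(z,I_0v)^2}{\|v\|_A^2}\lesssim j\,\|z\|_A^2 .
\tag{4.4}
$$

*Step 2: the energy near the vertices.* Let $3\le j\le n$ and $\eta=1/(j-2)$. Define
$$
\Psi(x)=p+(2\rho_p(x))^\eta\,(x-p)\quad\text{on }B_p(1/2),\qquad \Psi(x)=x\quad\text{elsewhere}.
$$
This homeomorphism maps every coarse triangle and every coarse edge onto itself, and it is bi-Lipschitz away from the vertices. It maps $B_p(2^{1-j})$ onto $B_p(2^{-j})$. Hence, for $v\in X_j$, the function $v\circ\Psi$ lies in $X_{j-1}$ and has the same vertex values as $v$.

On $B_p(1/2)$ the Jacobian matrix of $\Psi$ is
$$
(2\rho_p)^\eta\,(I+\eta E),\qquad E=\frac{(x-p)(\nabla\rho_p)^T}{\rho_p}.
$$
The matrix $E$ has rank one and trace one, and $\|E\|\lesssim1$. So the Jacobian determinant is $(2\rho_p)^{2\eta}(1+\eta)$.

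We change variables in the energy integral. The scalar factor $(2\rho_p)^{2\eta}$ cancels, and the coefficient is unchanged because $\Psi$ preserves each triangle. By (2.1),
$$
\|v\circ\Psi\|_A^2\le(1+C\eta)\,\|v\|_A^2 .
$$
The maximum formula in (4.4) now yields $\gamma_j\le(1+C\eta)\gamma_{j-1}$, and the bound in (4.4) gives
$$
\gamma_j-\gamma_{j-1}\lesssim\|z\|_A^2 .
$$

Put $G=G_n$. For $2\le j\le n$, the function $G_j$ is the $a$-orthogonal projection of $G$ onto $X_j$, and its gradient vanishes on $B(2^{-j})$. Therefore $\|G\|_{A,B(2^{-j})}^2\le\|G-G_j\|_A^2=\gamma_n-\gamma_j$. For $j\le1$ we use (4.4) directly. In both cases,
$$
\|G\|_{A,B(2^{-j})}^2\lesssim(n-j)\,\|z\|_A^2\qquad\text{for all integers }j\le n .
\tag{4.5}
$$

*Step 3: second derivatives away from the vertices.* By (4.3), $a(G,v)=0$ for all $v\in H^1_D$ that vanish on $B(h)$. For $0\le s\le n-2$ let $Z_s=\{2^{-s-1}\le\rho\le2^{-s}\}$. These sets cover $\{\rho\ge2h\}$.

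Cover $T\cap Z_s$ by boundedly many discs with a radius $R$ comparable to $2^{-s}H_T$. Choose them so that each concentric disc of radius $2R$ meets at most one coarse edge and stays in $\{2^{-s-2}<\rho<2^{1-s}\}$. Here a disc means its intersection with $T$ and with the neighbour of $T$ across that edge, if there is one.

Let $\tau$ be the direction of this edge, or any direction if the disc meets no edge. Within the disc, the coefficient and the boundary conditions are invariant under translation along $\tau$. So a difference quotient $w$ of $G$ in this direction is again a weak solution of the homogeneous equation. Testing with $\zeta^2w$, where $\zeta$ is a cut-off function, gives the Caccioppoli inequality
$$
\int\zeta^2\,a\nabla w\cdot\nabla w\le4\int w^2\,a\nabla\zeta\cdot\nabla\zeta .
$$

In the limit, the $\omega$-weighted $L^2$ norm of $\nabla\partial_\tau G$ on the smaller disc is at most $CR^{-1}$ times the energy norm of $G$ on the larger one. The remaining second derivative is bounded by these, in each triangle separately, through the equation $\operatorname{div}(a_T\nabla G)=0$ and (2.1). Summing over the discs and using (4.5), we find
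$$
\sum_T\omega_TH_T^2\,|G|_{2,T\cap Z_s}^2\lesssim4^s\|G\|_{A,B(2^{1-s})}^2\lesssim4^s(n-s+1)\,\|z\|_A^2 .
\tag{4.6}
$$

*Step 4: approximation from $V_{n-1}$.* Fix a smooth function $\psi$ with $\psi=0$ on $[0,2]$ and $\psi=1$ on $[3,\infty)$. Put
$$
\tilde G=G(p)+\psi(\rho_p/h)\,(G-G(p))\quad\text{on }B_p(4h),\qquad \tilde G=G\quad\text{elsewhere}.
$$
Then $\tilde G\in H^1_D$, and $\tilde G\in H^2(T)$ for every $T$. In particular, $\tilde G$ is continuous.

Since $G-G(p)$ vanishes on $T\cap B_p(h)$, its $L^2$ norm on $T\cap B_p(4h)$ is at most $ChH_T|G|_{1,T\cap B_p(4h)}$. Together with (4.5) and (4.6), this gives
$$
\|G-\tilde G\|_A^2+\sum_T\omega_T(hH_T)^2|\tilde G|_{2,T}^2
\lesssim\|G\|_{A,B(4h)}^2+\sum_{s=0}^{n-2}4^{s-n}(n-s+1)\|z\|_A^2\lesssim\|z\|_A^2 .
$$
By the standard interpolation estimate, $\varphi=I_{n-1}\tilde G\in V_{n-1}$ satisfies
$$
\|G-\varphi\|_A\lesssim\|z\|_A .
\tag{4.7}
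$$

*Step 5: conclusion.* Form $\tilde d\in V_n$ from $d$ as follows: for each coarse vertex $p$, replace the values at its neighbours in $\Upsilon_n$ by $d(p)$. Then $\tilde d\in X_n$ and $I_0\tilde d=z$.

The difference $\tilde d-d$ is supported in $B(2h)$. In each coarse triangle, its nonzero nodal values are differences of $d$ along fine edges of that triangle. Hence $\|\tilde d-d\|_A\lesssim\|d\|_A$. Using (4.3), $a(\varphi,d)=0$, (4.5) and (4.7), we obtain
$$
\|z\|_A^2=a(G,\tilde d)=a(G,\tilde d-d)+a(G-\varphi,d)\lesssim\|z\|_A\|d\|_A . \qquad ∎
$$

**Remark 2.** Applying Theorem 1 to each $\Delta_iv$ and using the Cauchy–Schwarz inequality recovers the bounds of [18]:
$$
\|I_jv\|_A\lesssim\sqrt{l+1}\,\|v\|_A,\qquad\|v\|_D\lesssim(l+1)\|v\|_A\qquad(v\in V_l).
\tag{4.8}
$$

### 4.3 A splitting of the increments

By Theorem 1, every hierarchical component of an increment is bounded. There may be $l+1$ such components, so the $D$-norm can still be large. We remove most of them by a gradual cut-off in the level index. The identity used for this is the discrete form of the IMS localization formula [6].

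**Lemma 3.** *Let $d$ be as in Theorem 1 and let $t>0$. There is $v\in V_n$ with*
$$
\|d-v\|_A+t\|v\|_D\lesssim\min\{\sqrt t,\;t\sqrt{n+1}\}\,\|d\|_A .
$$

**Proof.** Put $d_j=R_jd$ for $0\le j\le n$. By Theorem 1, $\|d_j\|_A\lesssim\|d\|_A$. The choice $v=d$ gives the bound with $t\sqrt{n+1}$. For $t>1$, the choice $v=0$ gives the bound with $\sqrt t$.

Let $t\le1$, and set
$$
J=\lceil1/t\rceil,\qquad \chi_j=\min\{1,(n-j)/J\},\qquad w=\sum_j\chi_jd_j,\qquad v=d-w .
$$
At most $J$ components of $v$ are nonzero, so $\|v\|_D^2\lesssim J\|d\|_A^2$.

Since $\chi_n=0$, the function $\sum_j\chi_j^2d_j$ belongs to $V_{n-1}$ and is $a$-orthogonal to $d$. Hence
$$
\|w\|_A^2=a(w,w)-a\Big(d,\sum_j\chi_j^2d_j\Big)=-\frac12\sum_{i,j}(\chi_i-\chi_j)^2\,a(d_i,d_j).
$$
For fixed $\nu\ge1$, the differences $\chi_{j-\nu}-\chi_j$ lie in $[0,\nu/J]$, and their sum over $j$ is at most $\nu$. Lemma 2 therefore gives
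$$
\|w\|_A^2\lesssim\|d\|_A^2\sum_{\nu\ge1}2^{-\nu/2}\frac{\nu^2}{J}\lesssim\frac{\|d\|_A^2}{J}.
$$
As $1/t\le J\le2/t$, the bound with $\sqrt t$ follows. ∎

## 5 The EBE/GCG-VS method

### 5.1 Preliminaries and description

The EBE/GCG-VS method is the iteration of Section 3 with the matrices $A$ and $D$ of Section 4. The vector $z^{(k)}$ is computed block by block. Conjugate gradients are used on $W_1,\dots,W_l$, and element-by-element preconditioned conjugate gradients on $V_0$. Only element matrices have to be stored [1].

If each block is solved with relative energy error at most $\varepsilon$, then (3.2) holds. After diagonal scaling, the blocks for $W_1,\dots,W_l$ have condition numbers $\lesssim1$. So $O(\log(2/\varepsilon))$ inner steps suffice for them.

**Remark 3.** The rate estimate in [1] represents the inner solver by a symmetric matrix $M$ and treats the spectrum of $MD$ as contained in $[1-\varepsilon,1+\varepsilon]$. This property implies (3.2).

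The stopping test in [1] is a reduction of the Euclidean residual by a factor $\varepsilon'<1$. For a block of condition number $\kappa$, it gives a relative energy error of at most $\varepsilon'\sqrt\kappa$; compare [16]. It also forces at least one inner step, so the error is at most $(\kappa'-1)/(\kappa'+1)$, where $\kappa'$ is the condition number of the preconditioned block.

The numbers $\kappa$ and $\kappa'$ are bounded independently of $l$. Thus this test also gives (3.2) with some $\varepsilon<1$ independent of $l$. That $\varepsilon$ may, however, depend on the coarse mesh and on the coefficients.

### 5.2 The rate of convergence

**Theorem 2.** *Let the assumptions of Section 2 hold, and let the inner solves of the untruncated EBE/GCG-VS method satisfy (3.2). Put $d_i=\Delta_ie^{(0)}$, and define $t_k$ by (1.1). Then for every initial guess, every $k\ge1$ and every set $S\subset\{0,\dots,l\}$,*
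$$
\|e^{(k)}\|_A\le\Big\|\sum_{i\notin S}d_i\Big\|_A+C\sum_{i\in S}\min\{\sqrt{t_k},\;t_k\sqrt{i+1}\}\,\|d_i\|_A .
\tag{5.1}
$$
*The constant $C$ depends only on $\vartheta$ and $\alpha$. In particular, it is independent of the number of levels, the size of the coarse mesh, the jumps and $\varepsilon$.*

**Proof.** For $i\in S$, let $v_i$ be the function given by Lemma 3 for $d=d_i$, $n=i$ and $t=t_k$. Apply Lemma 1 with $v=\sum_{i\in S}v_i$. The triangle inequality gives
$$
\|e^{(k)}\|_A\le\Big\|\sum_{i\notin S}d_i\Big\|_A+\sum_{i\in S}\Big(\|d_i-v_i\|_A+\sqrt\Lambda\,t_k\|v_i\|_D\Big).
$$
Since $\Lambda\lesssim1$, this proves (5.1). ∎

**Corollary.** *Under the assumptions of Theorem 2 the following hold.*

*(a) If $x^{(0)}\in V_{l-1}$, then*
$$
\|e^{(k)}\|_A\le\|u_{l-1}-x^{(0)}\|_A+C\sqrt{t_k}\,\|u_l-u_{l-1}\|_A .
\tag{5.2}
$$
*Hence, starting from $u_{l-1}$, the error is reduced by a factor $\delta\in(0,1)$ within*
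$$
C\,\frac{\delta^{-2}+\varepsilon^2\delta^{-4}}{1-\varepsilon^2}
$$
*steps, for every $l$ and every right-hand side.*

*(b) Suppose that $x^{(0)}=0$ and $\|u_i-u_{i-1}\|_A\le Mq^i$ for $0\le i\le l$, where $0<q<1$ and $u_{-1}=0$. Then*
$$
\|e^{(k)}\|_A\le CM(1-q)^{-3/2}\,t_k .
$$

*(c) For every initial guess and every $n\ge0$,*
$$
\|e^{(n+k)}\|_A\le C\sqrt{(l+1)\,t_k}\;\|e^{(n)}\|_A .
\tag{5.3}
$$

**Proof.** For (a), take $S=\{l\}$ and note that $d_l=u_l-u_{l-1}$.

For (b) and (c), take $S=\{0,\dots,l\}$. In (b), use $\sum_i\sqrt{i+1}\,q^i\le(1-q)^{-3/2}$. In (c), use the Cauchy–Schwarz inequality; the last assertion of Lemma 1 allows the argument to begin at step $n$. ∎

By (5.3), the error is halved every $O((l+1+\varepsilon^2(l+1)^2)/(1-\varepsilon^2))$ steps. So Theorem 2 retains the order $l^2$ of [1] for fixed $\varepsilon$ and the order $l$ of [18] for $\varepsilon=0$. The bounds in (a) and (b) are independent of $l$.

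### 5.3 Computational complexity

The first term of (5.2) has coefficient one. An error inherited from a coarser level is therefore not amplified, and $u_{l-1}$ need not be known exactly. This allows a cascade in the sense of [5, 7].

Fix an integer $m\ge1$ and put $L=\min\{l,\lceil2\log_2(l+1)\rceil\}$. One *sweep* is defined as follows.

1. On level $l-L$, make $m(l+1)^2$ steps of the EBE/GCG-VS method, starting from zero.
2. For $s=L-1,\dots,0$, make $m(s+1)^3$ steps on level $l-s$, starting from the result on the previous level.

The sweep uses no recursion and no eigenvalue estimates. Let $w_0$ bound the cost of one coarse-grid solve of relative energy error $\varepsilon$.

**Theorem 3.** *Let the assumptions of Theorem 2 hold with $0<\varepsilon<1$. For every right-hand side, the result $\tilde u$ of one sweep satisfies*
$$
\|u_l-\tilde u\|_A\le C\,\big(m(1-\varepsilon^2)\big)^{-1/4}\,\|u_l\|_A .
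\tag{5.4}
$$
*With diagonal scaling in the fine blocks, the sweep costs at most $C_\varepsilon m^2n_l+Cm(l+1)^2w_0$ operations, where $C_\varepsilon$ depends only on $\vartheta$, $\alpha$ and $\varepsilon$.*

**Proof.** Put $\theta=(m(1-\varepsilon^2))^{-1/4}$, and note that $t_k\le2(k(1-\varepsilon^2))^{-1/2}$. We apply (5.3) on level $l-L$ and (5.2) on each later level. This gives
$$
\|u_l-\tilde u\|_A\lesssim\theta\Big(\|u_{l-L}\|_A+\sum_{s<L}(s+1)^{-3/4}\|u_{l-s}-u_{l-s-1}\|_A\Big).
$$
The functions on the right are mutually $a$-orthogonal, and their sum is $u_l$. Since $\sum_s(s+1)^{-3/2}<\infty$, the Cauchy–Schwarz inequality gives (5.4).

Apart from the coarse-grid solves, $k$ steps on level $i$ cost at most $C_\varepsilon k^2n_i$ operations, including the orthogonalization. The total for the sweep is at most
$$
C_\varepsilon m^2n_l\Big((l+1)^44^{-L}+\sum_{s\ge0}(s+1)^64^{-s}\Big).
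$$
The bracket is bounded by an absolute constant for either value of $L$. The number of coarse-grid solves is at most $m((l+1)^2+L^4)\lesssim m(l+1)^2$. ∎

For fixed $\varepsilon$, a value of $m$ independent of $l$ and of the jumps makes the factor in (5.4) at most $1/2$. Repeating the sweep on the residual equation then halves the error each time.

**Remark 4.** The cost analysis in [1] assumes $w_0=O(n_0^{3/2})$ and $n_0\le n_l^{\xi}$ with a fixed $\xi<2/3$. It concludes that *one iteration* costs $O(n_l)$. Under the same assumptions $(l+1)^2w_0=O(n_l)$. So by Theorem 3 the *whole reduction* of the error by a factor $\delta$ costs $O(n_l\log(2/\delta))$. This order is known for recursively stabilized methods [3, 17]. Here it is reached with the unstabilized preconditioner.

## 6 A test problem

We now show that $\sqrt{t_k}$ in (5.2) cannot be replaced by a higher power of $t_k$. Let the coefficient be the identity matrix, and fix $\Upsilon_0$ with an interior vertex $p$. Take the point load $f(v)=v(p)$. In this section the constants may depend on $\Upsilon_0$.

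**Theorem 4.** *For infinitely many $l$ there are inner solves satisfying (3.2) with $\varepsilon=1/l$ for which the iteration started from $u_{l-1}$ obeys*
$$
\|e^{(k)}\|_A\ge c\,l^{-1/2}\,\|e^{(0)}\|_A\qquad\text{for all }k\le l/\lceil8\log_2l\rceil ,
$$
*with $c>0$ independent of $l$.*

**Proof.** We have $\|u_i\|_A=\max_{0\ne v\in V_i}v(p)/\|v\|_A$. By (4.8), $\|u_i\|_A^2\lesssim i+1$.

For a lower bound, take $v=\sum_{j=0}^i(1-2^j\rho_p)_+\in V_i$. Then $v(p)=i+1$. The energy of $v$ is $O(1)$ on $B_p(2^{-i})$ and on each of the $i$ dyadic rings around it, so $\|v\|_A^2\lesssim i+1$. Hence $\|u_i\|_A^2\gtrsim i+1$.

Since $\|u_i\|_A^2=\sum_{j\le i}\|u_j-u_{j-1}\|_A^2$, there are infinitely many $l$ for which $d=u_l-u_{l-1}$ satisfies $\|d\|_A\gtrsim1$. Fix such an $l$, sufficiently large. Then $e^{(0)}=d$ and $d(p)=a(u_l,d)=\|d\|_A^2$.

Let $N=\lceil8\log_2l\rceil$ and $n=l-kN\ge0$. Suppose, by induction, that $z^{(0)},\dots,z^{(k-1)}$ lie in $W_{n+1}+\dots+W_l$. The same is then true of $w=x^{(k)}-x^{(0)}$, and so $w(p)=0$. Therefore
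$$
\|e^{(k)}\|_A\ge\frac{d(p)}{\|u_l\|_A}\gtrsim l^{-1/2}\|d\|_A ,
$$
which is the assertion for this $k$.

To continue the induction, put $y=D^{-1}r^{(k)}$. By (4.8),
$$
\|y\|_D\ge\frac{\|e^{(k)}\|_A^2}{\|e^{(k)}\|_D}\gtrsim l^{-3/2}\|d\|_A .
$$
Since $w$ is an $a$-orthogonal projection of $d$, we also have $\|w\|_D\lesssim l\|d\|_A$.

For $i\le n-N$ and $\varphi\in W_i$ we have $a(d,\varphi)=0$, and hence $(y,\varphi)_D=-a(w,\varphi)$. Lemma 2 gives $\|R_iy\|_A\lesssim2^{-(n-i)/2}\,l\,\|d\|_A$. So the part of $y$ on the levels $i\le n-N$ has $D$-norm at most
$$
C\,2^{-N/2}\,l\,\|d\|_A\lesssim l^{-3/2}\|y\|_D .
$$
Let $z^{(k)}$ be $y$ with this part deleted. For large $l$ it satisfies (3.2) with $\varepsilon=1/l$, and it has components only on the levels above $n-N$. This completes the induction. ∎

For the largest admissible $k$, the number $t_k$ is of order $(\log l)/l$. The relative error is then at least a constant times $(t_k/\log(1/t_k))^{1/2}$. Thus the exponent $1/2$ in Theorem 2 is best possible. Moreover, for any fixed $\varepsilon>0$, condition (3.2) admits no level-independent geometric rate for the iteration on a single level, even from the start $u_{l-1}$. The example does not decide whether the resulting power $k^{-1/4}$ is sharp when $\varepsilon>0$ is fixed.
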